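# Stable Sorting Embeddings from Few Projections: A Multiscale Collision Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting a list of one-dimensional projections is a standard way to represent an unordered set of $n$ points in $\mathbb{R}^d$. This representation has distortion $O(n^2)$ with respect to the Wasserstein distance when about $n^2d$ projections are used, and its distortion is always $\Omega(\sqrt n)$. In the plane, far fewer generic projections are known to determine the points, but with no useful bound on the distortion. We show that stability also needs only a few projections. For every fixed $d$ and $\varepsilon>0$, we give at most $n^{\varepsilon}$ explicit directions whose sorting embedding has distortion polynomial in $n$. The embedding is computable in almost linear time, and the guarantee holds for all point clouds, with no assumption on their diameter or separation. With polylogarithmically many directions, the same construction has quasi-polynomial distortion. In arbitrary dimension, we show that about $d\,n^{1/2+\gamma}$ Gaussian directions give polynomial distortion independent of $d$.

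## 1 Introduction

Many learning problems take an unordered collection of vectors as input, such as a point cloud or the features of the neighbors of a node in a graph. A model for such data usually starts by mapping the collection to a vector that does not depend on the order. Ideally this map is cheap to evaluate and approximately preserves distances. Sum pooling (Zaheer et al., 2017) is cheap, but it is not bi-Lipschitz (Amir et al., 2023).

Sorting offers an alternative. Given a matrix $\mathbf A\in\mathbb R^{d\times D}$ with columns $a_1,\dots,a_D$, Balan et al. (2025) map a multiset $P=\{z_1,\dots,z_n\}\subset\mathbb R^d$ to

$$
\beta_{\mathbf A}(P)=\Big(\operatorname{sort}\big(a_j^{\mathsf T}z_1,\dots,a_j^{\mathsf T}z_n\big)\Big)_{j=1}^D\in\mathbb R^{n\times D}.
$$

Evaluation takes $O(Dn(d+\log n))$ operations, so the number of projections $D$ governs the cost.

Dym et al. (2025) recently gave quantitative bounds for this map. For $d\ge2$, injectivity requires $D=\Omega(d\log n)$ and holds for generic $\mathbf A$ once $D\ge n(d-1)+1$. The distortion is always $\Omega(\sqrt n)$, and it is $O(n^2)$ for about $n^2d$ random directions. At that size, evaluating the embedding takes cubic time, as does solving the matching problem by the Hungarian method. This leads to a first question.

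> *Can a sorting embedding have polynomial distortion and be computable in almost linear time?*

In the plane, $O(\log n\log\log n)$ generic projections determine an $n$-point set (Matoušek et al., 2008). Genericity arguments exclude exact coincidences between projections, but say little about approximate ones. This leads to a second question.

> *How stable can an embedding with polylogarithmically many projections be?*

We answer the first question affirmatively in every fixed dimension, and we give a quasi-polynomial bound for the second.

| Directions | Number $D$ | Distortion | Source |
|---|---|---|---|
| random, any $d$ | $\tilde O(n^2d)$ | $O(n^2)$ | Dym et al. (2025) |
| Gaussian, any $d$ | $O(d\,n^{1/2+\gamma}\log n)$ | $n^{O(\log(2/\gamma))}$ | Theorem 10 |
| explicit, fixed $d$ | $n^{\varepsilon}$ | $n^{O_d(\varepsilon^{-6})}$ | Corollary 9 |
| explicit, fixed $d$ | $(\log n)^{O_d(1)}$ | $\exp(O_d(\log^7n))$ | Corollary 9 |

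To our knowledge, these are the first polynomial or quasi-polynomial distortion bounds with $o(n)$ projections. The constants in our exponents are large, and we have not optimized them.

The analysis rests on a count of scales. Around any point of an $n$-point set, the number of neighbors can grow by a factor $K$ at only about $\log n/\log K$ radii. We design groups of directions so that, if a group often makes distinct points nearly coincide, then the points involved have two such radii in a prescribed ratio (Theorem 5 in Section 4). Different groups prescribe different ratios. With enough groups, no point can realize all of them, so almost every point is kept away from false partners by some direction. Matching these points and repeating gives the distortion bound (Theorem 8 in Section 5).

## 2 Related Work

**Sorting-Based Embeddings.** Balan et al. (2025) showed that $\beta_{\mathbf A}$ is bi-Lipschitz whenever it is injective, and Dym and Gortler (2025) obtained injectivity from $2nd+1$ generic directions. Related maps are used for learning on multisets and graphs (Amir and Dym, 2025; Davidson and Dym, 2025). The closest work to ours is Dym et al. (2025), which sets out computation, output dimension and distortion as the three quantities to control. They also reduce the output dimension to $\tilde O(nd)$ by a linear sketch. The sketch is applied after sorting, so it does not reduce the number of projections.

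**Tomography and Sliced Distances.** Recovering a finite set from its projections goes back to Rényi (1952). Matoušek et al. (2008) proved that $D$ generic planar projections determine sets of up to $2^{cD/\log D}$ points. A separate line of work compares the Wasserstein distance with its sliced versions, which use all directions. This includes an $O(n^2)$ bound in the plane (Carrière et al., 2017) and sharp Hölder comparisons for general measures (Carlier et al., 2025; Niles-Weed and Shkrob, 2026; Zighem, 2026). Here, one small set of directions must work for every pair of inputs.

**Condensers and Multiscale Arguments.** Our collision bound is a real, approximate analogue of the property that defines lossless condensers over finite alphabets (Ta-Shma et al., 2007; Guruswami et al., 2009). Repeatedly removing the items that do not collide is familiar from sparse recovery with expanders (Berinde et al., 2008). The radii at which balls grow by a fixed factor are a standard tool in metric embeddings (Bourgain, 1985; Krauthgamer et al., 2005). The fact that multiplication shifts the scales at which a set branches also appears in discretized sum-product theory (Bourgain, 2010). We borrow these ideas, but our proofs need no theorem from these works.

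## 3 Problem Setup and Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm or the cardinality, $\log$ is the base-two logarithm, and $V$ is a Euclidean space of any finite dimension.

### 3.1 Wasserstein Distances and Distortion

For multisets $P=\{z_1,\dots,z_s\}$ and $Q=\{z'_1,\dots,z'_s\}$ and for $r\in\{1,2\}$, let

$$
W_r(P,Q)=\min_{\sigma\in S_s}\Big(\sum_{i=1}^s|z_i-z'_{\sigma(i)}|^r\Big)^{1/r}.
$$

Then $W_2\le W_1\le\sqrt s\,W_2$. Sorting gives an optimal matching on the line, so

$$
\|\beta_{\mathbf A}(P)-\beta_{\mathbf A}(Q)\|_F^2=\sum_{j=1}^DW_2(a_j^{\mathsf T}P,a_j^{\mathsf T}Q)^2\le\|\mathbf A\|_{\rm op}^2\,W_2(P,Q)^2. \tag{1}
$$

The *distortion* of $\beta_{\mathbf A}$ is the smallest ratio $C_2/C_1$ such that

$$
C_1W_2(P,Q)\le\|\beta_{\mathbf A}(P)-\beta_{\mathbf A}(Q)\|_F\le C_2W_2(P,Q)
$$

for all $n$-point multisets $P,Q$.

By Kantorovich–Rubinstein duality, $W_1(P,Q)$ is the supremum of $\sum_{z\in P}f(z)-\sum_{z\in Q}f(z)$ over $1$-Lipschitz functions $f$. Hence, if $P=P'\uplus P''$ and $Q=Q'\uplus Q''$ with $|P''|=|Q''|$, then

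$$
W_1(P',Q')\le W_1(P,Q)+W_1(P'',Q''). \tag{2}
$$

### 3.2 Collisions and Two-Scale Slope Sets

We reduce the dimension by half at a time. For a *slope* $\theta\in\mathbb R$, define

$$
\pi_\theta:V\times V\to V,\qquad \pi_\theta(x,y)=y-\theta x.
$$

**Definition 1 ($(\theta,\eta)$-collision).** Two points $(x,y)$ and $(x',y')$ form a $(\theta,\eta)$-collision if $x\ne x'$ and

$$
|(y-y')-\theta(x-x')|\le\eta\,|x-x'|.
$$

Spreading the directions evenly does not prevent collisions, as the following classical example shows.

**Example 1.** Take the $2n$ points of the unit circle at angles $\pi k/n$. Let $P$ contain those with $k$ even and $Q$ those with $k$ odd. Reflection in the line at angle $\pi(2j+1)/(2n)$ exchanges $P$ and $Q$. So $P$ and $Q$ have identical projections on $n$ equally spaced lines.

We use slopes that are spaced at two very different scales.

**Definition 2 (Two-scale slope set).** For an integer $N\ge2$ and $0<\rho\le1/(64N)$, let

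$$
\Theta(N,\rho)=\Big\{1+\frac{i+\rho j}{2N}\;:\;i,j\in\{0,\dots,N-1\}\Big\}\subset[1,\tfrac32].
$$

The $N$ slopes that share a value of $i$ form a *row*.

Distinct slopes $\theta,\theta'$ in this set satisfy

$$
\frac1{4N}\le|\theta-\theta'|\le\frac12\ \ \text{(different rows)},\qquad
\frac\rho{2N}\le|\theta-\theta'|\le\frac\rho2\ \ \text{(same row)}. \tag{3}
$$

In both cases $|\theta-\theta'|\ge\rho/(2N)$.

### 3.3 Critical Radii

Let $(v_p)_{p\in I}$ be a finite family in a Euclidean space, with repetitions allowed. Write $m_p(r)=|\{q\in I:|v_q-v_p|\le r\}|$.

**Definition 3 ($b$-critical radii).** For an integer $b\ge2$, the $b$-critical radii of $v_p$ are the positive numbers among

$$
\min\{r\ge0:m_p(r)\ge b^k\},\qquad k=1,2,\dots,\lfloor\log|I|/\log b\rfloor .
$$

These are the distances from $v_p$ to its $b$-th, $b^2$-th, and subsequent nearest members of the family. Points with no critical radius in a range of scales cannot be spread out over that range.

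**Lemma 4.** *Let $0<r<R$. Let $S\subset I$ be such that $\{v_p:p\in S\}$ has diameter at most $R/2$, and no $v_p$ with $p\in S$ has a $b$-critical radius in $(r,R]$.*

1. *If $|v_p-v_q|>2r$ for all distinct $p,q\in S$, then $|S|<b$.*
2. *In general, $S$ splits into fewer than $b$ classes, each of diameter at most $4r$.*

The proof is in Appendix A.

## 4 Collisions of a Two-Scale Slope Set

In this section we bound the number of collisions produced by $\Theta(N,\rho)$. Fix an integer $K\ge2$, a tolerance $0<\eta\le\rho/(128N)$, and a family $z_p=(x_p,y_p)\in V\times V$ indexed by a finite set $I$ with $|I|\ge2$. The critical radii of $x_p$, $y_p$ and $z_p$ are taken in the families $(x_q)_{q\in I}$, $(y_q)_{q\in I}$ and $(z_q)_{q\in I}$, respectively.

Call an index $p$ *regular* if both of the following hold.

- **(R1)** There are no $K$-critical radii $a$ of $x_p$ and $a'$ of $y_p$ with $a'/a\in(\eta/8,\,8/\eta)$.
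- **(R2)** Neither $x_p$ nor $y_p$ has two $K$-critical radii $a,a'$ with $a'/a\in\big(\rho/(64N),\,64N\rho\big)$.

A set $E\subset I\times I$ is a *matching* if no two of its pairs have the same first index or the same second index.

**Theorem 5.** *For each $\theta\in\Theta(N,\rho)$, let $E_\theta$ be a matching. Suppose that for every $(p,q)\in E_\theta$, the index $p$ is regular and $z_p,z_q$ form a $(\theta,\eta)$-collision. Then*

$$
\sum_{\theta\in\Theta(N,\rho)}|E_\theta|\le5\,|I|\,H\,K^2N,\qquad\text{where } H=\log|I|\cdot\log(24/\eta).
$$

The trivial bound is $|I|N^2$, so the theorem saves a factor of order $N/(HK^2)$. It does not depend on the dimension of $V$.

**Proof Outline.** We first reduce to $H$ distance scales per point. Then we fix a point $z_q$ and a scale $\ell$, and consider its partners $z_p$ at that scale.

By (R1) and Lemma 4, the partners split into fewer than $2K$ classes, in each of which one coordinate is nearly constant. Within a class, the collision equation forces the other coordinate to trace a scaled copy of a subset of $\Theta(N,\rho)$. If this subset had more than $2KN$ elements, some partner would have critical radii near both $\ell$ and $\rho\ell$. This contradicts (R2). The full proof is in Appendix B. ∎

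### 4.1 Slope Sets That Make Every Point Regular

A point can fail to be regular for one slope set. We now define several rescaled slope sets so that it cannot fail for all of them.

Let $L=\log(2n)$, and let $K$ be a power of two with

$$
1200\,L^5\le K\le2n. \tag{4}
$$

Such a $K$ exists for all large $n$. Define

$$
\kappa=\Big\lceil\frac L{\log K}\Big\rceil,\quad t=2\kappa^2,\quad N=K^4,\quad\lambda=128N,\quad\eta=\lambda^{-2t-1},\quad\mu=\lambda^{-2t-2}.
$$

For $u=1,\dots,t$, let $\rho_u=\lambda^{-2u}$ and $\alpha_u=\mu^{2u}$. Our set of slopes is

$$
T=\bigcup_{u=1}^t\alpha_u\,\Theta(N,\rho_u)\subset(0,1),\qquad|T|\le2\kappa^2K^8. \tag{5}
$$

Each $\rho_u$ satisfies $\rho_u\le1/(64N)$ and $\eta\le\rho_u/(128N)$. Condition (4) also gives

$$
\kappa\le L,\qquad 2n\le K^\kappa\le(2n)^2,\qquad\lambda\le K^5. \tag{6}
$$

Call $p$ *$u$-regular* if it is regular in the rescaled family $(\alpha_ux_q,y_q)_{q\in I}$, with parameters $K,N,\rho_u,\eta$.

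**Lemma 6.** *If $|I|\le2n$, then every $p\in I$ is $u$-regular for some $u\in\{1,\dots,t\}$. Moreover, $H\le60L^3$.*

**Proof.** Each of $x_p$ and $y_p$ has at most $\kappa$ radii that are $K$-critical. Rescaling multiplies those of $x_p$ by $\alpha_u$.

Suppose (R1) fails for $u$. Since $\mu\le\eta/8$, the original family has critical radii $a$ of $x_p$ and $a'$ of $y_p$ with $a'/a\in(\mu^{2u+1},\mu^{2u-1})$. These intervals are disjoint for different $u$. So (R1) fails for at most $\kappa^2$ values of $u$.

Suppose (R2) fails for $u$. Then two critical radii of the same coordinate have ratio in $(\lambda^{-2u-1},\lambda^{-2u+1})$. These intervals are disjoint and lie below $1$. So (R2) fails for at most $2\binom\kappa2$ values of $u$.

The total is $2\kappa^2-\kappa<t$, which proves the first claim. For the second, (6) gives

$$
\log(24/\eta)\le5+25\kappa^2\log K\le30\kappa^2\log K\le60L^2,
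$$

and $\log|I|\le L$. ∎

## 5 A Stable Embedding with Few Projections

We first show that the maps $\pi_\tau$ with $\tau\in T$ control the Wasserstein distance. For multisets $P,Q\subset V\times V$ of equal size, write

$$
w(P,Q)=\max_{\tau\in T}W_1(\pi_\tau P,\pi_\tau Q).
$$

**Lemma 7.** *Assume (4). For all multisets $P,Q\subset V\times V$ with $|P|=|Q|\le n$,*

$$
W_1(P,Q)\le(2n)^{640\kappa^6}\,w(P,Q).
$$

**Proof.** We build a matching by repeatedly removing pairs, each with one point from $P$ and one from $Q$. The *cost* of a step is the total length of the pairs it removes. The steps are grouped into phases of $t$ steps each.

**One phase.** Suppose $s\ge1$ points of each multiset remain when the phase begins. Index these $2s$ points by $I$, and keep this family fixed during the phase. By Lemma 6, we can give each remaining point of $P$ a *type* $u$ for which it is $u$-regular.

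At step $u=1,\dots,t$, let $P',Q'$ be the multisets that still remain. For every $\theta\in\Theta(N,\rho_u)$, choose a bijection between $P'$ and $Q'$ that attains $W_1(\pi_{\alpha_u\theta}P',\pi_{\alpha_u\theta}Q')$. Call one of its pairs $(p,q)$ *colliding* if $(\alpha_ux_p,y_p)$ and $(\alpha_ux_q,y_q)$ form a $(\theta,\eta)$-collision. Let $E_\theta$ be the set of colliding pairs whose point in $P'$ has type $u$.

Apply Theorem 5 to the rescaled family and average over the $N^2$ slopes. Some $\theta$ satisfies

$$
|E_\theta|\le\frac{10\,sHK^2}{N}=\frac{10\,sH}{K^2}.
$$

Fix this $\theta$, and remove all non-colliding pairs of its bijection.

After step $u$, at most $10sH/K^2$ points of type $u$ remain. By Lemma 6, (4) and (6), the number of points of $P$ left at the end of the phase is at most

$$
\frac{10\,t\,sH}{K^2}\le\frac{1200L^5\,s}{K^2}\le\frac sK.
$$

Since $K^\kappa>n$, no point remains after $\kappa$ phases. There are therefore at most $t\kappa$ steps.

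**Bounding the cost of a step.** Let $\tau=\alpha_u\theta$ be the slope used in the step, and let $\Delta=(\Delta_x,\Delta_y)$ be the difference of a removed pair. The pair is not colliding, so

$$
\eta\,\alpha_u|\Delta_x|\le|\pi_\tau\Delta|.
$$

This also holds when $\Delta_x=0$. Since $\tau<1$, we have $|\Delta_y|\le|\pi_\tau\Delta|+|\Delta_x|$. Thus

$$
|\Delta|\le G\,|\pi_\tau\Delta|,\qquad G=\frac3{\eta\,\alpha_t},
$$

and the step costs at most $G\,w(P',Q')$.

Every map $\pi_{\tau'}$ with $\tau'\in T$ is $2$-Lipschitz. Applying (2) to the projected multisets shows that the step multiplies $w$ by at most $1+2G$.

**Summing over the steps.** The removed pairs form a bijection between $P$ and $Q$. Hence

$$
W_1(P,Q)\le\sum_{i=0}^{t\kappa-1}G(1+2G)^i\,w(P,Q)\le(1+2G)^{t\kappa}\,w(P,Q).
$$

Since $t\ge2$, we have $1+2G\le\lambda/(\eta\alpha_t)=\lambda^{4t^2+6t+2}\le\lambda^{8t^2}$. By (6),

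$$
(1+2G)^{t\kappa}\le K^{40t^3\kappa}=K^{320\kappa^7}\le(2n)^{640\kappa^6}.\qquad∎
$$

### 5.1 Construction of the Directions

Let $h=\lceil\log d\rceil$, and view $\mathbb R^d$ as a coordinate subspace of $\mathbb R^{2^h}$. Each tuple $(\tau_1,\dots,\tau_h)\in T^h$ defines a linear functional

$$
\mathbb R^d\subset\mathbb R^{2^h}\xrightarrow{\ \pi_{\tau_1}\ }\mathbb R^{2^{h-1}}\xrightarrow{\ \pi_{\tau_2}\ }\cdots\xrightarrow{\ \pi_{\tau_h}\ }\mathbb R.
$$

Its coefficients are $d$ of the entries of $(-\tau_1,1)\otimes\cdots\otimes(-\tau_h,1)$. Let $\mathbf A$ be the matrix with these $|T|^h$ coefficient vectors as columns.

**Theorem 8 (Stability with few projections).** *Let $d\ge2$, let $K$ be a power of two satisfying (4), and let $\kappa=\lceil\log(2n)/\log K\rceil$. Then $\mathbf A$ has $D\le K^{9h}$ columns, and on $n$-point multisets in $\mathbb R^d$ the distortion of $\beta_{\mathbf A}$ is at most*

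$$
(2n)^{645\,h\,\kappa^6}.
$$

*The entries of $\mathbf A$ are dyadic rationals with $O(h\kappa^3\log n)$ bits.*

**Proof.** Write $\Lambda=(2n)^{640\kappa^6}$. Apply Lemma 7 with $V=\mathbb R^{2^{h-1}}$, then with $V=\mathbb R^{2^{h-2}}$, and so on down to $V=\mathbb R$. This gives

$$
W_2(P,Q)\le W_1(P,Q)\le\Lambda^h\max_jW_1(a_j^{\mathsf T}P,a_j^{\mathsf T}Q)\le\Lambda^h\sqrt n\,\|\beta_{\mathbf A}(P)-\beta_{\mathbf A}(Q)\|_F.
$$

By (4), (5) and (6), we have $2|T|\le K^9$, so $D\le K^{9h}$. Each column has squared norm at most $2^h$. Therefore

$$
\|\mathbf A\|_{\rm op}\le(2|T|)^{h/2}\le(2n)^{9h/2}.
$$

By (1), the distortion is at most $\Lambda^h\sqrt n\,(2n)^{9h/2}\le(2n)^{645h\kappa^6}$.

Finally, each slope lies in $(0,1)$ and has a power-of-two denominator at most $\lambda^{8t^2}\le(2n)^{320\kappa^3}$. Up to sign, each entry of $\mathbf A$ is a product of at most $h$ slopes. ∎

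**Corollary 9.** *Fix $d\ge2$ and let $h=\lceil\log d\rceil$. The following hold with absolute implied constants.*

1. *For every $\varepsilon\in(0,1]$ and all large $n$, there are at most $n^\varepsilon$ explicit directions with distortion $n^{O(h^7/\varepsilon^6)}$. The embedding is computable in $O(n^{1+\varepsilon}(d+\log n))$ arithmetic operations and comparisons.*
2. *For all large $n$, there are $(\log n)^{O(h)}$ explicit directions with distortion $\exp(O(h\log^7n))$.*

**Proof.** For the first part, let $K$ be the largest power of two not exceeding $n^{\varepsilon/(9h)}$. For large $n$, condition (4) holds and $\kappa\le11h/\varepsilon$. For the second part, let $K$ be the smallest power of two allowed by (4), and use $\kappa\le L$. ∎

By the lower bounds of Dym et al. (2025), the distortion in the first part and the number of directions in the second part are each optimal up to the value of the exponent.

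### 5.2 Gaussian Directions in Arbitrary Dimension

The exponents in Theorem 8 grow with $d$. The removal argument of Lemma 7 also applies to Gaussian directions. It then needs more projections as a function of $n$, but the distortion does not depend on $d$.

**Theorem 10.** *There are absolute constants $C,c>0$ with the following property. Let $n\ge2$, $\gamma\in(0,1/2]$ and $D\ge C\,d\,n^{1/2+\gamma}\log n$. Let $\mathbf A\in\mathbb R^{d\times D}$ have independent standard Gaussian entries. With probability at least $1-2e^{-cD}$, the distortion of $\beta_{\mathbf A}$ is at most*

$$
3\sqrt n\,(400n)^{2\log(2/\gamma)}.
$$

The proof is in Appendix C.

## 6 Conclusion

We showed that in every fixed dimension, $n^\varepsilon$ sorted projections give a permutation-invariant embedding with polynomial distortion, and polylogarithmically many give quasi-polynomial distortion. Polynomial distortion is therefore compatible with almost linear running time. We do not know whether polylogarithmically many projections can give polynomial distortion. We also leave open whether the exponent in Corollary 9 can be made independent of $d$, and whether Gaussian directions remain stable when $D$ is far below $d\sqrt n$.

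## References

T. Amir and N. Dym. Fourier sliced-Wasserstein embedding for multisets and measures. *ICLR*, 2025.

T. Amir, S. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

R. Balan, N. Haghani, and M. Singh. Permutation-invariant representations with applications to graph deep learning. *Applied and Computational Harmonic Analysis*, 2025.

R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*, 2008.

J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 1985.

J. Bourgain. The discretized sum-product and projection theorems. *Journal d'Analyse Mathématique*, 2010.

G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. arXiv:2510.16465, 2025.

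M. Carrière, M. Cuturi, and S. Oudot. Sliced Wasserstein kernel for persistence diagrams. *ICML*, 2017.

Y. Davidson and N. Dym. On the Hölder stability of multiset and graph neural networks. *ICLR*, 2025.

N. Dym and S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Foundations of Computational Mathematics*, 2025.

N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 2009.

R. Krauthgamer, J. Lee, M. Mendel, and A. Naor. Measured descent: A new embedding method for finite metrics. *Geometric and Functional Analysis*, 2005.

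J. Matoušek, A. Přívětivý, and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM Journal on Discrete Mathematics*, 2008.

J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

A. Rényi. On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 1952.

A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 2007.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. arXiv:2612.02888, 2026.

## Appendix A. A Packing Property of Critical Radii

This appendix proves Lemma 4.

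**Proof.** Fix $p\in S$, and let $k\ge1$ be the least integer with $b^k>m_p(r)$. If $m_p(R)\ge b^k$, then $v_p$ would have a $b$-critical radius in $(r,R]$. Therefore

$$
m_p(R)<b^k\le b\,m_p(r). \tag{7}
$$

For the first part, we may assume $|S|\ge2$, which forces $2r<R/2$. Choose $p\in S$ with $m_p(r)$ minimal. The closed balls of radius $r$ around the points $v_q$ with $q\in S$ are disjoint. All of them lie within distance $R$ of $v_p$. So $m_p(R)\ge|S|\,m_p(r)$, and (7) gives $|S|<b$.

For the second part, take a maximal subset of $S$ whose pairwise distances exceed $2r$. By the first part, it has fewer than $b$ elements. Assign each index of $S$ to one of these elements within distance $2r$. ∎

## Appendix B. Counting Collisions

This appendix proves Theorem 5.

**Proof.** We count the triples $(\theta,p,q)$ with $(p,q)\in E_\theta$. The *scale* of a triple is the number $\ell\in\{2^k:k\in\mathbb Z\}$ with $\ell/2<|x_p-x_q|\le\ell$. Its *error* is

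$$
e=(y_p-y_q)-\theta(x_p-x_q),\qquad|e|\le\eta\ell.
$$

Since $\theta\le3/2$, we have $|y_p-y_q|\le2\ell$ and $\ell/2<|z_p-z_q|\le3\ell$. By (3) and $\eta\le\rho/(128N)$, distinct slopes satisfy

$$
|\theta-\theta'|\ge64\eta. \tag{8}
$$

Call $(p,\ell)$ *active* if $z_p$ has a $2$-critical radius in $(\eta\ell,12\ell]$. The point $z_p$ has at most $\log|I|$ radii that are $2$-critical. Each of them lies in $(\eta\ell,12\ell]$ for at most $\log(12/\eta)+1$ scales $\ell$. So there are at most $|I|H$ active pairs. We split the triples according to whether $(q,\ell)$ is active.

**Triples with $(q,\ell)$ inactive.** Apply the first part of Lemma 4 with $b=2$, $r=\eta\ell$ and $R=12\ell$. It shows that if two points are inactive at scale $\ell$ and within distance $6\ell$, then they are within distance $2\eta\ell$. Since $2\eta\ell<|z_p-z_q|\le3\ell$, the pair $(p,\ell)$ must be active.

Fix $(p,\ell)$. Let $(\theta,p,q)$ and $(\theta',p,q')$ be two such triples of scale $\ell$, with errors $e$ and $e'$. Then $|z_q-z_{q'}|\le6\ell$, and hence $|z_q-z_{q'}|\le2\eta\ell$. Subtracting the two errors gives

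$$
(\theta-\theta')(x_p-x_q)=e'-e+(y_{q'}-y_q)-\theta'(x_{q'}-x_q).
$$

The right side has norm at most $7\eta\ell$, so $|\theta-\theta'|\le14\eta$. By (8), $\theta=\theta'$. Then $q=q'$, because $E_\theta$ is a matching. There are thus at most $|I|H$ triples of this kind.

**Triples with $(q,\ell)$ active.** Fix an active pair $(q,\ell)$. Let $\Theta'$ be the set of slopes $\theta$ for which there is a triple $(\theta,p_\theta,q)$ of scale $\ell$. The index $p_\theta$ is unique, because $E_\theta$ is a matching. We claim that

$$
|\Theta'|\le4K^2N. \tag{9}
$$

*Step 1: Fixing one coordinate.* By (R1), for each $\theta\in\Theta'$, at least one of $x_{p_\theta}$ and $y_{p_\theta}$ has no $K$-critical radius in $(\eta\ell,8\ell]$. The points $x_{p_\theta}$ have diameter at most $2\ell$, and the points $y_{p_\theta}$ have diameter at most $4\ell$.

Apply the second part of Lemma 4 to each coordinate, with $b=K$, $r=\eta\ell$ and $R=8\ell$. This splits $\Theta'$ into fewer than $2K$ classes. In each class, either the points $x_{p_\theta}$ or the points $y_{p_\theta}$ have diameter at most $4\eta\ell$. Fix a class, and let $v_\theta$ denote the *other* coordinate of $z_{p_\theta}$.

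*Step 2: The other coordinate follows the slope.* Take distinct $\theta,\theta'$ in the class. Write $p=p_\theta$, $p'=p_{\theta'}$ and $\delta=|\theta-\theta'|$, and let $e,e'$ be the two errors. Then

$$
(y_p-y_{p'})-\theta'(x_p-x_{p'})=(\theta-\theta')(x_p-x_q)+e-e'.
$$

The first term on the right has norm in $(\ell\delta/2,\ell\delta]$. On the left, the term containing the nearly constant coordinate has norm at most $6\eta\ell$. Together with $e-e'$, it contributes at most $8\eta\ell$, which is at most $\ell\delta/8$ by (8).

So the remaining term on the left has norm in $(3\ell\delta/8,\,9\ell\delta/8]$. Since $1\le\theta'\le3/2$, in either case

$$
\frac\ell4\,|\theta-\theta'|<|v_\theta-v_{\theta'}|\le2\ell\,|\theta-\theta'|. \tag{10}
$$

*Step 3: Counting rows.* Let $J=\big(\ell/(32N),\,2\ell\big]$. If $a\in J$ and $a'\in\rho J$, then $a'/a\in(\rho/(64N),64N\rho)$. So by (R2), each $v_\theta$ has no $K$-critical radius in $J$, or has none in $\rho J$.

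Consider first the slopes for which $v_\theta$ has none in $J$. Choose one from each row that contains such a slope. By (3) and (10), the corresponding points $v_\theta$ have pairwise distances in $(\ell/(16N),\ell]$. By the first part of Lemma 4, there are fewer than $K$ such rows. These rows contain at most $KN$ slopes.

Now consider the slopes for which $v_\theta$ has none in $\rho J$. Within one row, (3) and (10) show that the corresponding points have pairwise distances in $(\rho\ell/(8N),\rho\ell]$. By Lemma 4, each row contains fewer than $K$ such slopes. This gives at most $KN$ slopes in total.

Each class therefore has at most $2KN$ slopes, which proves (9). Adding the two kinds of triples,

$$
\sum_\theta|E_\theta|\le|I|H\,(1+4K^2N)\le5\,|I|HK^2N.\qquad∎
$$

## Appendix C. Distortion for Gaussian Directions

This appendix proves Theorem 10. We use three standard facts.

- **VC dimension of semialgebraic classes** (Goldberg and Jerrum, 1995). Suppose a class of sets has $k$ real parameters, and membership is given by a fixed Boolean formula in $M$ polynomial inequalities of degree at most $g$. Then its VC dimension is at most $2k\log(8egM)$.
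- **Uniform convergence** (Vershynin, 2018, Chapter 8, combined with the bounded differences inequality). There are absolute constants $C',c'>0$ such that the following holds for a class of VC dimension $v\ge1$ and $D\ge C'v$ independent samples. With probability at least $1-e^{-c'D}$, every set in the class has empirical frequency within $1/16$ of its probability.
- **Gaussian matrices** (Vershynin, 2018, Chapter 7). If $D\ge d$, then $\|\mathbf A\|_{\rm op}\le3\sqrt D$ with probability at least $1-e^{-D/2}$.

**Proof.** In this proof, let $m=\lceil32n^{1/2+\gamma}\rceil\le33n$ and $\eta=1/(16m^2)$. Say that a vector $a$ *contracts* a pair $z,z'$ if $|a^{\mathsf T}(z-z')|<\eta|z-z'|$.

**A uniform event.** Given $z_1,\dots,z_m\in\mathbb R^d$, consider the set of vectors that contract at least one pair among them. Its Gaussian measure is at most $\binom m2\eta\le1/32$. These sets have $md$ parameters and are defined by $\binom m2$ polynomial inequalities of degree four. So their VC dimension is $O(md\log m)$.

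If $C$ is large enough, then with probability at least $1-2e^{-cD}$ both of the following hold:

1. For every family of at most $m$ points, at most $D/8$ columns of $\mathbf A$ contract one of its pairs.
2. $\|\mathbf A\|_{\rm op}\le3\sqrt D$.

We work on this event.

**Most matchings have few contracted pairs.** Let $|P|=|Q|=s\ge1$. For each $j$, fix a bijection between $P$ and $Q$ that attains $W_1(a_j^{\mathsf T}P,a_j^{\mathsf T}Q)$. Let $\sigma=\min\{1,m/(32s)\}$. Call $j$ *bad* if $a_j$ contracts at least $\sigma^{-2}$ pairs of its bijection.

Keep each of the $2s$ points independently with probability $\sigma$. Let $F$ be the number of columns that contract some pair of kept points. By Markov's inequality, more than $m$ points are kept with probability at most $1/16$. So $\mathbb EF\le D/8+D/16<D/4$.

The pairs of a bijection are disjoint. Hence each bad column contributes to $F$ with probability at least $1-1/e>1/2$. It follows that fewer than $D/2$ columns are bad.

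**Removing pairs.** Let $\bar w(P,Q)=D^{-1}\sum_jW_1(a_j^{\mathsf T}P,a_j^{\mathsf T}Q)$. Some column $j$ that is not bad satisfies $W_1(a_j^{\mathsf T}P,a_j^{\mathsf T}Q)\le2\bar w(P,Q)$. Remove all pairs of its bijection that it does not contract. Their total length is at most $2\bar w(P,Q)/\eta$.

For every vector $\Delta$, we have $D^{-1}\sum_j|a_j^{\mathsf T}\Delta|\le3|\Delta|$. By (2), the removal therefore multiplies $\bar w$ by at most $1+6/\eta\le(400n)^2$.

The number $s'$ of remaining pairs is an integer smaller than $\max\{1,(32s/m)^2\}$. Thus

$$
\frac{s'}{n^{1+2\gamma}}\le\Big(\frac s{n^{1+2\gamma}}\Big)^2.
$$

Start from $s=n$ and repeat the removal $k=\lfloor\log(2/\gamma)\rfloor$ times, stopping early if no point remains. Since $2\gamma\,2^k>2\ge1+2\gamma$, no point remains at the end. Summing the lengths as in Lemma 7 gives

$$
W_2(P,Q)\le W_1(P,Q)\le(400n)^{2k}\,\bar w(P,Q)\le(400n)^{2k}\sqrt{\frac nD}\;\|\beta_{\mathbf A}(P)-\beta_{\mathbf A}(Q)\|_F.
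$$

By (1), the upper Lipschitz constant is at most $3\sqrt D$. The stated distortion bound follows. ∎
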